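# Minimax Estimation of Restricted Mean Survival Time in Multi-Arm Trials with Many Strata: The Randomization Determines the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed number of strata, stratum-adjusted estimators have the same limit under simple randomization, permuted blocks and minimization. We show that for censored endpoints this equivalence fails, at the level of the minimax rate, when the strata are many and censoring depends on them. In a trial with $K+1$ arms and sparse strata, every procedure whose assignment probabilities are bounded away from zero attains the best possible error exponent for restricted mean survival time contrasts. Permuted blocks divide this exponent by $K+1$. With equally prevalent strata of fixed mean size, they need $N^{K+1+o(1)}$ subjects to match what simple randomization or minimization achieves with $N$. For strata of logarithmic size, we obtain the exact polynomial rate from an extremal problem in which the design enters only through the generating function of a cell size. Permuted blocks have the slowest rate among stratified procedures. Over a nonempty range of stratum sizes, root-$N$ estimation is possible under simple randomization and impossible under blocks. Assigning a vanishing fraction of strata entirely to one arm gives the best exponent of any randomization procedure.

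## 1 Introduction

Many randomized trials balance prognostic factors by covariate-adaptive randomization (CAR), most often with permuted blocks within strata. When study site is one of the factors, the strata are numerous and small. With a time-to-event endpoint, dropout may also depend on site and treatment, so that censoring is independent only within treatment–stratum cells.

For a fixed number of strata, the choice of procedure does not matter to first order once the analysis adjusts for the strata (Bugni et al., 2019; Ye et al., 2022). Efficiency bounds are likewise free of the design (Armstrong, 2022; Rafi, 2023). Zhai and Hu (2026) extended this invariance to the restricted mean survival time (RMST) in multi-arm trials with stratum-dependent censoring. Their standardized estimator needs adequate follow-up in every cell, and they name sparse cells as the main limitation of the method.

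Many small strata have been studied under independent sampling. Zeng et al. (2024) and Tan and Syrgkanis (2026) obtained minimax rates for treatment effects with discrete confounders, and Lee and Weidner (2026) built bounds by pooling a few observations per stratum. These works do not compare randomization procedures. Hull (2026) does compare them, for uncensored outcomes, and finds that fixed-size blocks cost affine estimators a constant factor. To our knowledge, it has not been determined whether the procedure affects the best attainable *rate* for a survival endpoint, or which procedure is then optimal.

In this article we answer both questions. Our contributions are twofold.

- First, we show that for sparse strata the relevant distinction is between procedures that cap the within-stratum imbalance and procedures that keep every arm possible. The error exponent of the former is smaller by the factor $K+1$ (Theorems 1 and 2). The latter include simple randomization and the biased-coin versions of Pocock–Simon minimization and the Hu–Hu procedure.
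- Second, we determine the minimax exponent in the regime where root-$N$ estimation becomes possible (Theorem 3). We identify a best and a worst procedure, and we show that simple randomization is strictly better than permuted blocks (Theorem 4).

The mechanism is that a cell of $n$ subjects reveals only polynomials of degree $n$ in its observation law, whereas survival under censoring is not a polynomial in that law. A few unusually large cells, located at random, allow the bias of all the other cells to be estimated. Tight balance suppresses such cells.

Several of our tools are borrowed. Chebyshev approximation and moment matching follow Wu and Yang (2019), and the duality argument follows Polyanskiy and Wu (2019). The estimator in Theorem 3 is a multilevel sum in the sense of Giles (2008). Our decomposition of the Kaplan–Meier estimator uses the partial fractions of interlacing sequences (Kerov, 1993). Its first term is, up to a factor, the jackknife correction of Stute and Wang (1994).

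Section 2 sets up the problem. Section 3 gives the minimax rates, Section 4 compares procedures, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material.

## 2 Framework

### 2.1 Multi-arm trial and potential event times

There are $N$ subjects, $J=J_N$ strata and $K+1\ge2$ arms, with arm $0$ the control. The target allocation is $\pi=1/(K+1)$ per arm. Subject $i$ has stratum $Z_i$, assignment $A_i$, and positive potential event and censoring times $T_i(a)$ and $C_i(a)$. Write $A_{ia}=\mathbf 1(A_i=a)$. We observe $Z_i$, $A_i$, the smaller of $T_i(A_i)$ and $C_i(A_i)$, and the event indicator. Stratum $s$ contains $n(s)$ subjects, of whom $n_a(s)$ are in arm $a$.

We consider two enrollment models.

- Under *fixed enrollment*, $Z_1,\dots,Z_N$ is an arbitrary deterministic sequence, and $p_s=n(s)/N$.
- Under *random enrollment*, the $Z_i$ are independent and uniform on the strata, $p_s=1/J$, and $m=N/J$ is the mean stratum size.

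Let $F_{as}$ be the distribution function of $T_i(a)$ in stratum $s$, and define
$$F_a=\sum_sp_sF_{as},\qquad \mu_a(\tau)=\int_0^\tau\{1-F_a(t)\}\,dt,\qquad \theta_k=\mu_k-\mu_0 .$$

### 2.2 Covariate-adaptive randomization

Let $\chi_{ia}=\mathbb P(A_i=a\mid Z_1,\dots,Z_N,A_1,\dots,A_{i-1})$.

**Definition 1.** A procedure is

- *positive* if $\chi_{ia}\ge\delta$ for all $i$ and $a$, with $\delta>0$ fixed;
- *capped* if $|n_a(s)-\pi n(s)|\le D$ for all $a$ and $s$ throughout enrollment, with $D$ fixed;
- *stratified* if each stratum uses its own assignment list, where the lists are independent and identically distributed, independent of enrollment, and invariant in law under relabeling of the arms.

Simple randomization is positive and stratified. Permuted blocks of fixed size within strata are capped and stratified. Minimization with a biased coin is positive, whatever its factors, weights and imbalance measure.

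### 2.3 Assumptions

Fix $\tau_U>0$ and $\epsilon\in(0,1)$. Let $\mathcal P_\epsilon$ be the set of laws of independent pairs $(T,C)$ with $\mathbb P\{\min(T,C)\ge\tau_U\}\ge\epsilon$.

**Assumption 1 (Sampling and censoring).** Given the strata, subjects are independent, and $\{T_i(a),C_i(a)\}$ has a law $P_{as}\in\mathcal P_\epsilon$ when $Z_i=s$.

**Assumption 2 (Randomization).** The procedure is known. Given the strata, the assignments are independent of the potential times.

Both assumptions hold throughout. The minimax risk of a procedure is
$$\mathcal R_N=\inf_{\hat\theta}\ \sup_{(P_{as})}\ \mathbb E\max_{1\le k\le K}\sup_{0\le\tau\le\tau_U}|\hat\theta_k(\tau)-\theta_k(\tau)| .$$
The lower bounds in our theorems already hold for the single number $\theta_1(\tau_U)$. Put
$$\rho=\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon},\qquad W(z)=\inf_{\epsilon\le y<1}\left\{\frac{|z|^2}{y}+\frac{|1-z|^2}{1-y}\right\}^{1/2},\qquad w=\log W\quad(z\in\mathbb C).$$

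### 2.4 Estimators

Consider $n$ independent observations from one law in $\mathcal P_\epsilon$, with event-time distribution $F$. Rank them from the last to leave the risk set (rank $1$) to the first (rank $n$). At tied times events leave before censorings, and other ties are broken by index. Let $\mathcal E_t$ be the set of ranks of the events observed by time $t$, and define
$$\hat F_{n,r}(t)=\frac{\mathbf 1(r\in\mathcal E_t)}{r}\prod_{j\in\mathcal E_t\setminus\{r\}}\Bigl(1-\frac1{j-r}\Bigr),\qquad 1\le r\le n. \tag{2.1}$$

Let $b_{n,r}(z)=\binom nrz^r(1-z)^{n-r}$. A real polynomial $g$ of degree at most $n$ with $g(0)=0$ has a unique expansion $g=\sum_{r\ge1}h(r)b_{n,r}$. Set
$$\hat F_n[g](t)=\sum_{r=1}^nh(r)\hat F_{n,r}(t),\qquad \|g\|_n=\sup_{z\in\mathbb C}\frac{|g(z)|}{W(z)^n}.$$
The choice $g=1-(1-z)^n$ gives the Kaplan–Meier estimator of $F$, held constant after the last observation.

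**Proposition 1 (Polynomial Kaplan–Meier statistics).** *For each law in $\mathcal P_\epsilon$ and each $t<\tau_U$, there is a positive measure $\nu_t$ on $[\epsilon,1]$ of mass $F(t)$ such that, for all $n$ and $g$ as above,*
$$\mathbb E\hat F_n[g](t)=\int g\,d\nu_t,\qquad \mathbb E\{\hat F_n[g](t)^2\}\le(n+1)^3\|g\|_n^2 .$$

The bias is therefore controlled by $|1-g|$ on $[\epsilon,1]$, and the variance by the growth of $g$ in the complex plane.

## 3 Minimax Rates

### 3.1 Arbitrary Stratum Sizes

Define $B_N(\kappa)=\sum_sp_s\rho^{\kappa n(s)}$.

**Theorem 1 (Positive and capped procedures).** *There are $C,\zeta>0$, depending only on $\epsilon$, $\tau_U$, $K$ and on $\delta$ or $D$, such that the following hold for every fixed enrollment sequence.*

1. *Every procedure has $\mathcal R_N\ge C^{-1}B_N(1)$.*
2. *Every positive procedure has $\mathcal R_N\le C\{B_N(1)+N^{-\zeta}\}$.*
3. *Every capped procedure has $C^{-1}B_N(\pi)\le\mathcal R_N\le C\{B_N(\pi)+N^{-\zeta}\}$.*

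For example, let every stratum have $c\log N+O(1)$ subjects, with $c$ small, and put $\beta=c\log(1/\rho)$. The risk is then of order $N^{-\beta}$ under minimization and of order $N^{-\beta/(K+1)}$ under permuted blocks.

**Remark 1 (The gain comes from randomness).** For a deterministic allocation, the same proof gives $\mathcal R_N\ge C^{-1}\max_a\sum_sp_s\rho^{n_a(s)}$. By Jensen's inequality this is at least $C^{-1}B_N(\pi)$. Imbalance therefore helps only when it is random and the analysis averages over the randomization. Related costs of conditioning appear in Robins and Ritov (1997) and Lee and Weidner (2026).

### 3.2 Sparse Strata under Random Enrollment

Under random enrollment some strata are much larger than average. Consistent estimation is then possible even when $m$ is bounded.

**Theorem 2 (Sparse strata).** *Suppose that enrollment is random and $1\le m=o(\log N)$. Let $L_N=\log N/\log\{(\log N)/m\}$. Then*
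$$\mathcal R_N=\begin{cases}\rho^{\{1+o(1)\}L_N}&\text{for every positive procedure},\\[2pt] \rho^{\{1+o(1)\}L_N/(K+1)}&\text{for every capped procedure}.\end{cases}$$
*Every procedure has $\mathcal R_N\ge\rho^{\{1+o(1)\}L_N}$.*

**Corollary 1 (Sample size).** *Fix $m\ge1$, so that the trial grows by adding strata. Compare a capped procedure with $N^{\kappa+o(1)}$ subjects and a positive procedure with $N$ subjects. The ratio of the first risk to the second tends to infinity if $0<\kappa<K+1$, and to zero if $\kappa>K+1$.*

### 3.3 Strata of Logarithmic Size

Theorem 2 excludes polynomial rates when $m=o(\log N)$. We now take $m$ of order $\log N$.

**Assumption 3 (Cell sizes).** For every $u\ge0$, the limit
$$\psi(u)=\lim_{N\to\infty}\frac{\log\mathbb E\,e^{un_a(s)}}{\log N}$$
exists and is finite. The function $\psi$ is continuously differentiable on $[0,\infty)$, and $\psi'$ is positive, strictly increasing and unbounded.

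Put $\Phi(u)=\{1+\psi(2u)\}/2$. A pair consisting of a real polynomial $f$ and a number $\sigma>0$ is *feasible* if
$$|f|\le1\ \text{ on }[\epsilon,1],\qquad \log|f(z)|\le\sigma\,\Phi\{w(z)\}\ \text{ for all }z\in\mathbb C. \tag{3.1}$$
Define
$$\gamma(\psi)=\sup\{\sigma^{-1}\log|f(0)|:(f,\sigma)\text{ feasible}\}.$$

**Theorem 3 (Exact exponent).** *Suppose that enrollment is random, $m/\log N\to c\in(0,\infty)$, and the procedure is stratified and satisfies Assumption 3. Then*
$$\mathcal R_N=N^{-\min\{\gamma(\psi),\,1/2\}+o(1)} .$$

Since $w\ge0$, only the upper tail of the cell size matters. A heavier tail relaxes (3.1).

## 4 Comparison of Randomization Procedures

We compare permuted blocks (PB), simple randomization (SR) and a hybrid (HY). Under HY, each stratum is independently selected with probability $m^{-2}$. A selected stratum is assigned entirely to one uniformly chosen arm, and the other strata use permuted blocks. The binomial generating function shows that all three satisfy Assumption 3, with
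$$\psi_{\rm PB}(u)=c(e^{\pi u}-1),\qquad \psi_{\rm SR}(u)=c\pi(e^u-1),\qquad \psi_{\rm HY}(u)=c(e^u-1).$$
Write $\gamma_{\rm PB}(c)$, $\gamma_{\rm SR}(c)$ and $\gamma_{\rm HY}(c)$ for the exponents. Let $\phi_{ia}^s(\tau)$ be the usual influence function of the Kaplan–Meier RMST in cell $(a,s)$, recalled in Section S5.

**Theorem 4 (Best and worst procedures).** *Suppose that enrollment is random and $m/\log N\to c\in(0,\infty)$.*

1. *Each exponent is continuous in $c$ and increases strictly from $0$ to $\infty$, and*
$$\gamma_{\rm PB}(c)<\gamma_{\rm SR}(c)<\gamma_{\rm HY}(c)=\gamma_{\rm SR}\{(K+1)c\}.$$
*Hence the thresholds $c^*$ at which they equal $1/2$ satisfy*
$$(K+1)\,c^*_{\rm HY}=c^*_{\rm SR}<c^*_{\rm PB}.$$

2. *Every procedure has $\mathcal R_N\ge N^{-\min\{\gamma_{\rm HY}(c),1/2\}-o(1)}$. Every stratified procedure has $\mathcal R_N\le N^{-\min\{\gamma_{\rm PB}(c),1/2\}+o(1)}$.*

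3. *Under each of the three procedures, if $c$ exceeds its threshold, then $\mathcal R_N\asymp N^{-1/2}$. Moreover, there are estimators such that, uniformly in $\tau\le\tau_U$ and in the laws $(P_{as})$,*
$$\sqrt N\{\tilde\mu_a(\tau)-\mu_a(\tau)\}=\frac1{\sqrt N}\sum_{i=1}^N\frac{A_{ia}}\pi\phi_{ia}^{Z_i}(\tau)+o_p(1). \tag{4.1}$$

Expansion (4.1) is the fixed-strata expansion in Theorem 3 of Zhai and Hu (2026). Their stratum-composition term is absent because the prevalences are known here. For $c^*_{\rm SR}<c<c^*_{\rm PB}$, simple randomization retains this expansion, while under permuted blocks every estimator is slower by a power of $N$ in the worst case. The threshold of the hybrid does not depend on the number of arms.

**Remark 2 (The standardized estimator ranks the designs in reverse).** By Proposition 1, the Kaplan–Meier bias in a cell of size $n$ is at most $(1-\epsilon)^n$. The laws in Section S2 attain $(1-\epsilon/y)(1-y)^n$ for each $y\in[\epsilon,1]$. Take $y=\epsilon+1/\log N$ and average over cells. The worst-case bias of the standardized estimator is then $N^{-c\pi\epsilon+o(1)}$ under SR and $N^{-c\{1-(1-\epsilon)^\pi\}+o(1)}$ under PB. The second is smaller. That estimator is limited by its smallest cells, whereas an optimal estimator gains from the largest.

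## 5 Discussion

When censoring depends on many small strata, the randomization procedure determines the attainable accuracy, and no analysis can recover what a hard cap on imbalance has removed. Permuted blocks and the Hu–Hu procedure belong to the same strongly balancing class in the fixed-strata theory. They fall on opposite sides of Theorems 1 and 2.

The results have several limits. They are asymptotic and worst-case, and the estimators use $\epsilon$ and can have large weights. We do not claim a gain at a particular trial size. Theorem 1 allows arbitrary stratum sizes, but Theorems 2–4 assume equal prevalences. The exponent $\gamma$ is characterized but not evaluated in closed form, and Theorem 3 does not cover minimization. Unknown unequal prevalences, and the exponent of minimization for strata of logarithmic size, remain open.

## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

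Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv preprint.

Bugni, F. A., I. A. Canay, and A. M. Shaikh (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quantitative Economics* 10, 1747–1785.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56, 607–617.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables* (3rd ed.). North-Holland.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. *Annals of Statistics* 11, 286–295.

Kerov, S. V. (1993). Transition probabilities for continual Young diagrams and the Markov moment problem. *Functional Analysis and Its Applications* 27, 104–117.

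Lee, S. and M. Weidner (2026). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv preprint.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Stute, W. and J.-L. Wang (1994). The jackknife estimate of a Kaplan–Meier integral. *Biometrika* 81, 602–606.

Tan, J. and V. Syrgkanis (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

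Ye, T., Y. Yi, and J. Shao (2022). Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods. *Biometrika* 109, 33–47.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhai, G. and F. Hu (2026). Strong simultaneous inference for restricted mean survival time processes in multi-arm trials under covariate-adaptive randomization. arXiv:2610.27466.

---

# Supplementary Material

Constants and $o(1)$ terms are uniform in the laws $(P_{as})$ and in $t<\tau_U$. Estimators $\hat F_a$ give RMST estimators by integration, with risk at most $\tau_U\sum_a\sup_t\mathbb E|\hat F_a(t)-F_a(t)|$. For upper bounds it therefore suffices to treat one arm and one $t$.

## S1 Proof of Proposition 1

*Step 1: partial fractions.* Drop $t$ from the notation and let
$$P(x)=\prod_{j\in\mathcal E}\frac{j-1+x}{j+x}.$$
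Its poles are simple, its residue at $-r$ is $-r\hat F_{n,r}$, and $P(\infty)=1$. Hence $P(x)=1-\sum_rr\hat F_{n,r}/(r+x)$. Since $P(0)$ is the Kaplan–Meier survival estimate, $\sum_r\hat F_{n,r}$ is the Kaplan–Meier estimate of $F(t)$ and is at most one. Each factor in (2.1) is nonnegative, because $j-r$ is a nonzero integer.

*Step 2: deleting a subject.* Deleting the subject of rank $i$ replaces $P$ by
$$P_i(x)=\prod_{j\in\mathcal E,\,j<i}\frac{j-1+x}{j+x}\prod_{j\in\mathcal E,\,j>i}\frac{j-2+x}{j-1+x}.$$
For $0\le i\le n$, put
$$Q_i(x)=(i+x)\prod_{j\in\mathcal E,\,j\le i}\frac{j-1+x}{j+x}\prod_{j\in\mathcal E,\,j>i}\frac{j-2+x}{j-1+x}.$$
Whether or not $i\in\mathcal E$, we have $Q_i-Q_{i-1}=P_i$. Therefore
$$\sum_{i=1}^nP_i(x)=(n+x)P(x)-xP(x-1).$$
Taking residues at $-r$ and then expectations gives
$$n\,\mathbb E\hat F_{n-1,r}=(n-r)\mathbb E\hat F_{n,r}+(r+1)\mathbb E\hat F_{n,r+1},\qquad1\le r<n.$$
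Thus $e_{n,r}=\mathbb E\hat F_{n,r}/\binom nr$ satisfies $e_{n-1,r}=e_{n,r}+e_{n,r+1}$.

*Step 3: the measure.* Iterating up to a sample size $M>n$ yields
$$e_{n,r}=\sum_{j\ge1}\frac{\binom{M-n}{j-r}}{\binom Mj}\,\mathbb E\hat F_{M,j}=\int y^r(1-y)^{n-r}\,d\nu^{(M)}(y)+O(1/M),$$
where $\nu^{(M)}$ puts mass $\mathbb E\hat F_{M,j}$ at $j/M$. Its total mass tends to $F(t)$ by consistency of the Kaplan–Meier estimator.

Let $Y_M$ be the number at risk at $\tau_U$. Then $\hat F_{M,j}=0$ for $j\le Y_M$, and $Y_M$ stochastically dominates $\mathrm{Bin}(M,\epsilon)$. Hence $\nu^{(M)}[0,\epsilon-\eta]\to0$ for every $\eta>0$. Any weak limit point $\nu_t$ has the stated support and mass, and it satisfies $\mathbb E\hat F_{n,r}=\int b_{n,r}\,d\nu_t$ for all $n$ and $r\ge1$.

*Step 4: the second moment.* By Step 1, $|\hat F_n[g]|\le\max_{r>Y_n}|h(r)|$. Hence
$$\mathbb E\hat F_n[g]^2\le\sum_{r=1}^nh(r)^2\,\mathbb P(Y_n<r).$$
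For $y\in[\epsilon,1)$, the polynomial $H(x)=\sum_r\binom nrh(r)x^r=(1+x)^ng\{x/(1+x)\}$ satisfies
$$|H(x)|^2\le\|g\|_n^2\{|x|^2/y+1/(1-y)\}^n.$$
For $v\in(0,1)$, Cauchy's estimate on the circle $|x|^2=yv/\{(1-y)(1-v)\}$ gives
$$h(r)^2b_{n,r}(y)b_{n,r}(v)\le\|g\|_n^2 .$$
This extends to $y=1$ and $v=1$ by continuity.

Take $v=r/n$ and $y=\max(\epsilon,r/n)$. Then $b_{n,r}(v)\ge1/(n+1)$, and $\mathbb P(Y_n<r)\le(n+1)b_{n,r}(y)$. The last inequality is trivial if $r\ge n\epsilon$. Otherwise it holds because $b_{n,j}(\epsilon)$ increases for $j\le r$. Each of the $n$ summands is therefore at most $(n+1)^2\|g\|_n^2$. ∎

## S2 Proofs of Theorems 1 and 2 and Corollary 1

Define a law $P_{y,\vartheta}$ as follows. Let $C=\tau_U/4$ with probability $1-y$, and $C=3\tau_U$ otherwise. Independently, let $T=\tau_U/2$ with probability $\vartheta$, and $T=2\tau_U$ otherwise. This law is in $\mathcal P_\epsilon$ when $y(1-\vartheta)\ge\epsilon$, and its RMST at $\tau_U$ is $\tau_U(1-\vartheta/2)$. In the lower bounds we vary the laws of arm 1 and hold the other arms fixed.

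**Lemma 1 (Matched priors).** *For each $n\ge0$, there are two priors on $\mathcal P_\epsilon$ under which a sample of size at most $n$ has the same law, while the prior means of the RMST at $\tau_U$ differ by $\tau_U(1-\epsilon)\rho^n/2$.*

*Proof.* By a theorem of Chebyshev (Achieser, 1956, Chapter II), the uniform distance on $[\epsilon,1]$ from $1/y$ to the polynomials of degree at most $n$ is $(1-\epsilon)\rho^n/(2\epsilon)$. By Hahn–Banach duality, there are two probability measures on $[\epsilon,1]$ with equal moments up to order $n$ whose means of $\epsilon/y$ differ by $(1-\epsilon)\rho^n$.

Draw $y$ from either measure and use $P_{y,1-\epsilon/y}$. The three possible observations have probabilities $1-y$, $y-\epsilon$ and $\epsilon$. Every sample probability is thus a polynomial in $y$ of degree at most $n$. ∎

Let $\mathsf T_n$ be the Chebyshev polynomial, and put
$$g_n^\circ(z)=1-\mathsf T_n\Bigl(\frac{1+\epsilon-2z}{1-\epsilon}\Bigr)\Big/\mathsf T_n\Bigl(\frac{1+\epsilon}{1-\epsilon}\Bigr).$$
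Then $|1-g_n^\circ|\le2\rho^n$ on $[\epsilon,1]$. Also $1-g_n^\circ=\prod_{j\le n}(1-z/y_j)$ with $y_j\in[\epsilon,1]$. Each factor has modulus at most $(|z|+|1-z|)/\epsilon\le W(z)/\epsilon$. By Proposition 1, the statistic $\hat F_n^\circ=\hat F_n[g_n^\circ]$, with $\hat F_0^\circ=0$, satisfies
$$|\mathbb E\hat F^\circ_n(t)-F(t)|\le2\rho^n,\qquad\mathbb E\hat F_n^\circ(t)^2\le4(n+1)^3\epsilon^{-2n}. \tag{S2.1}$$

**Proof of Theorem 1.** *Lower bounds.* Use the priors of Lemma 1 independently across strata, with order $n(s)$ in general and order $\lfloor\pi n(s)+D\rfloor$ for a capped procedure. The data have the same law under the two product priors. The risk is therefore at least half the difference between the prior means of $\theta_1(\tau_U)$, which gives both lower bounds.

*Upper bounds.* Fix an integer $l\ge1$. Split each stratum of size at least $l$ into groups of consecutive arrivals with sizes in $[l,2l)$. Each smaller stratum forms one group.

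For a positive procedure and a group $G$, let $\omega_G=\prod_{i\in G}A_{ia}/\chi_{ia}$. Let $\hat F_G^\circ$ be $\hat F^\circ_{|G|}$ computed from the potential observations of $G$ under arm $a$. These are observed whenever $\omega_G\ne0$, so
$$\hat F_a=\sum_G\frac{|G|}N\,\omega_G\hat F_G^\circ$$
is a statistic. Successive conditioning gives
$$\mathbb E\omega_G=1,\qquad \mathbb E\omega_G\omega_{G'}=1\quad(G\ne G'),\qquad \mathbb E\omega_G^2\le\delta^{-|G|}.$$
The $\hat F_G^\circ$ are independent of each other and of the weights, so the summands are uncorrelated. By (S2.1), the bias is at most $2B_N(1)+2\rho^l$ and the variance is at most $Cl^4(\delta\epsilon^2)^{-2l}/N$. Taking $l=\lceil c_0\log N\rceil$ with $c_0$ small proves part 2.

Under a capped procedure, group $G$ has at least $\max(0,\lceil\pi|G|-2D\rceil)$ subjects in arm $a$. Compute $\hat F^\circ$ from that many of them and omit the weight $\omega_G$. The bias is at most $2\rho^{-2D}\{B_N(\pi)+\rho^{\pi l}\}$, and the variance is at most $Cl^4\epsilon^{-4l}/N$. A choice of $l$ of the same form proves part 3. ∎

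**Proof of Theorem 2.** We have $L_N\to\infty$, $L_N/m\to\infty$ and $L_N=o(\log N)$. The binomial bounds
$$(m/n)^n(1-1/J)^N\le\mathbb P\{n(s)\ge n\}\le(em/n)^n$$
show that $\mathbb P\{n(s)\ge n\}=N^{-x+o(1)}$ whenever $n/L_N\to x>0$. Fix $\eta\in(0,1)$.

*Lower bounds.* Let $n=\lceil(1+\eta)L_N\rceil$. Use independent priors of order $n$, or of order $\lfloor\pi n+D\rfloor$ for a capped procedure. The two data laws agree on the event $\{\max_sn(s)\le n\}$, whose complement has probability at most $N^{-\eta+o(1)}$. Estimators may be truncated to $[-\tau_U,\tau_U]$, so this complement is negligible relative to $\rho^n=N^{-o(1)}$. The risk is thus at least $C^{-1}\rho^n$ in general, and at least $C^{-1}\rho^{\pi n}$ for a capped procedure.

*Upper bounds.* Let $n=\lfloor(1-\eta)L_N\rfloor$, $I_s=\mathbf 1\{n(s)\ge n\}$ and $q=\mathbb EI_s$. Then $Jq=N^{\eta+o(1)}$. Let $G_s$ be the first $n$ subjects of stratum $s$. For a positive procedure use
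$$\hat F_a=(Jq)^{-1}\sum_sI_s\,\omega_{G_s}\hat F_{G_s}^\circ .$$
Its bias is at most $2\rho^n$. As in Theorem 1, its expected variance given the strata is at most $N^{o(1)}/(Jq)$.

The $I_s$ are exchangeable. They are also negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence $\operatorname{Var}(\sum_sx_sI_s)\le q\sum_sx_s^2$ for all real $x_s$. The variance of the conditional mean is therefore $O\{1/(Jq)\}$, and the mean absolute error is at most $2\rho^n+N^{-\eta/2+o(1)}$.

For a capped procedure, omit the weights and use the first $\lceil\pi n-D\rceil$ subjects of arm $a$. This replaces $2\rho^n$ by $C\rho^{\pi n}$. Letting $\eta\downarrow0$ completes the proof. ∎

Corollary 1 follows because, for fixed $m$, replacing $N$ by $N^{\kappa+o(1)}$ multiplies $L_N$ by $\kappa+o(1)$.

## S3 Multilevel Estimation

The function $|z_1|^2/y+|z_2|^2/(1-y)$ is jointly convex in $(z_1,z_2,y)$. The square root of its infimum over $y\in[\epsilon,1)$ is therefore a norm on $\mathbb C^2$, and $W(z)$ is the norm of $(z,1-z)$. It follows that $w$ is subharmonic, that $W$ is Lipschitz with some constant $C_0$, and that $W(z)\asymp1+|z|$.

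The definition also gives $W\ge1$, with equality exactly on $[\epsilon,1]$, and
$$W(0)=(1-\epsilon)^{-1/2},\qquad|1-z|\le(1-\epsilon)^{1/2}W(z). \tag{S3.1}$$

We use the one-dimensional case of Theorem 4.4.2 of Hörmander (1990). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-\varphi}<\infty$, then $\bar\partial v=h$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|h|^2e^{-\varphi}.$$
The next lemma is a weighted form of the standard $\bar\partial$ proof of the Bernstein–Walsh theorem.

**Lemma 2 (Truncation).** *Fix $u\ge0$. Let $n\ge2$, let $g$ be a real polynomial with $g(0)=0$, and let $A=\max\{|g(z)|:w(z)\le u+3/n\}$. There is a real polynomial $G$ of degree at most $n$, with $G(0)=0$, such that*
$$\bigl|G-g\,\mathbf 1(w\le u)\bigr|\le Cn^2Ae^{-nu}W^n\quad\text{on }\mathbb C,$$
*where $C$ depends only on $u$ and $\epsilon$.*

*Proof.* Let $\chi=\min[1,\{1-n(w-u)\}_+]$. Then $|\bar\partial\chi|\le Cn$, and $\bar\partial\chi$ vanishes outside the bounded band $\mathcal B=\{u\le w\le u+1/n\}$. Hörmander's theorem with $\varphi=2(n-1)w$ gives $v$ such that
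$$\bar\partial v=g\,\bar\partial\chi,\qquad \int|v|^2W^{-2n-2}\le Cn^2A^2e^{-2nu}.$$
The function $G_0=g\chi-v$ is entire.

Fix $z$, and let $\mathbb D$ be the disc with center $z$ and radius $W(z)/(2C_0n)$. On $\mathbb D$ we have $|w-w(z)|\le1/n$. By the Cauchy–Schwarz inequality, the mean of $|v|$ over $\mathbb D$ is at most $Cn^2Ae^{-nu}W(z)^n$. There are two cases.

- If $\mathbb D$ misses $\mathcal B$, then $\chi$ equals the constant $\mathbf 1\{w(z)\le u\}$ on $\mathbb D$, and $v$ is holomorphic there. The mean value property gives the stated bound for $G_0$ at $z$.
- If $\mathbb D$ meets $\mathcal B$, then $|g|\le A$ on $\mathbb D$ and $e^{-nu}W(z)^n\ge e^{-1}$. The mean value property of $G_0$ again gives the bound.

By Liouville's theorem, $G_0$ is a polynomial of degree at most $n$. The bound at $0$ and (S3.1) show that subtracting $G_0(0)(1-z)^n$ at most doubles the constant. Taking real parts of the coefficients preserves the bound, because $W(\bar z)=W(z)$. ∎

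For $\psi$ as in Assumption 3, let $\alpha(u)=\Phi(u)-u\Phi'(u)$. This function is continuous and decreases from $1/2$ to $-\infty$. Assumption 3 implies that, for each $u\ge0$,
$$J\,\mathbb P\{n_a(s)\ge\Phi'(u)\log N\}\ge N^{2\alpha(u)-o(1)}. \tag{S3.2}$$
To see this, take $u'>u$ and tilt the law of $n_a(s)$ by $e^{2u'n_a(s)}$. Differentiability of $\psi$ and Chernoff's bound give $n_a(s)/\log N\to\Phi'(u')>\Phi'(u)$ in tilted probability. Undoing the tilt bounds the probability in (S3.2) below by $N^{2\alpha(u')-1-o(1)}$. Now let $u'\downarrow u$ and use $J=N^{1-o(1)}$.

Fix an arm $a$. Let $\bar\nu_t$ be the average over strata of the measures in Proposition 1, so that $\bar\nu_t$ has mass $F_a(t)$.

**Lemma 3 (Multilevel estimator).** *Suppose that enrollment is random, $m/\log N\to c$, and the procedure is stratified and satisfies (S3.2). Fix $\beta,\eta>0$. Let $g$ be a real polynomial, possibly depending on $N$, with $g(0)=0$ and $|g|\le N^{\Phi(w)-\beta}$ on $\mathbb C$. For large $N$, there are a statistic $\hat H(t)$ and an event $\Omega_N$ determined by the cell sizes such that*
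$$\mathbb P(\Omega_N^c)\le N^{-2},\qquad\mathbb E\Bigl[\Bigl|\hat H(t)-\int g\,d\bar\nu_t\Bigr|;\Omega_N\Bigr]\le N^{-\beta+2\eta}.$$

*Proof.* *Step 1: splitting the polynomial.* Choose $0=u_0<\dots<u_M$, independent of $N$, so that $\alpha_j=\alpha(u_j)$ satisfies $\alpha_{j-1}-\alpha_j\le\eta$ and $0<\alpha_M\le\eta$. Put $l_j=\lfloor\Phi'(u_j)\log N\rfloor$. Lemma 2 gives polynomials $G_j$ of degree at most $l_j$, vanishing at $0$, with
$$|G_j-g\,\mathbf 1(w\le u_j)|\le N^{\alpha_j-\beta+o(1)}W^{l_j}.$$

Let $g_j=G_j-G_{j-1}$, with $G_{-1}=0$ and $\alpha_{-1}=\alpha_0$. For $u_{j-1}<w\le u_j$, convexity gives $\Phi(w)\le\alpha_{j-1}+\Phi'(u_j)w$. For $w=0$ we have $\Phi(w)=\alpha_0$. Since $l_j$ increases in $j$ and $\alpha_j$ decreases,
$$\|g_j\|_{l_j}\le N^{\alpha_{j-1}-\beta+o(1)},\qquad\max_{[\epsilon,1]}\Bigl|g-\sum_{j=0}^Mg_j\Bigr|\le N^{\eta-\beta+o(1)}. \tag{S3.3}$$

*Step 2: counting large cells.* Let $\mathcal S_j=\{s:n_a(s)\ge l_j\}$ and $J_j=|\mathcal S_j|$. Given the lists, $\mathbf 1(s\in\mathcal S_j)$ is a nondecreasing function of $n(s)$. Negative association of the counts and independence of the lists give
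$$\mathbb Ee^{-J_j}\le\prod_s\mathbb Ee^{-\mathbf 1(s\in\mathcal S_j)}\le\exp\{-(1-e^{-1})\mathbb EJ_j\}.$$
Consequently,
$$\mathbb P(J_j\le\mathbb EJ_j/2)\le\exp(-\mathbb EJ_j/8). \tag{S3.4}$$
By (S3.2), $\mathbb EJ_j\ge N^{2\alpha_j-o(1)}$ with $\alpha_j>0$. The event $\Omega_N=\{J_j>\mathbb EJ_j/2\text{ for all }j\}$ therefore has the required probability.

*Step 3: the estimator.* On $\Omega_N$, let
$$\hat H(t)=\sum_{j=0}^M\frac1{J_j}\sum_{s\in\mathcal S_j}\hat F^{(s)}_{l_j}[g_j](t),$$
where $\hat F_{l_j}^{(s)}$ uses the first $l_j$ subjects of cell $(a,s)$. By exchangeability, $\mathcal S_j$ is a uniformly random subset given $J_j$. Given the strata and assignments, the cells are independent.

By Proposition 1, given $J_j$, the $j$th term has mean $\int g_j\,d\bar\nu_t$ and variance at most $2(l_j+1)^3\|g_j\|_{l_j}^2/J_j$. The factor $2$ accounts for variation within cells and for the sampling of strata. When $J_j>\mathbb EJ_j/2$, this variance is at most $N^{2\eta-2\beta+o(1)}$. Summing over the finitely many levels and using (S3.3) proves the lemma. ∎

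## S4 Proof of Theorem 3

Write $\gamma=\gamma(\psi)$. Clearly $\gamma\le\Phi\{w(0)\}<\infty$. The polynomial $(1-z)/(1-\epsilon)$ is feasible for large $\sigma$, so $\gamma>0$.

### Upper bound

Let $0<\beta<\gamma$, and choose a feasible pair with $\sigma^{-1}\log|f(0)|>\beta$. For large $N$, the polynomial $f_N=\{f/f(0)\}^{\lfloor(\log N)/\sigma\rfloor}$ satisfies
$$f_N(0)=1,\qquad\max_{[\epsilon,1]}|f_N|\le N^{-\beta},\qquad|f_N|\le\tfrac12N^{\Phi(w)-\beta}. \tag{S4.1}$$
If also $\beta<1/2$, then Lemma 3 applies to $g=1-f_N$, because $\Phi\ge1/2$. Moreover, $|\int g\,d\bar\nu_t-F_a(t)|\le N^{-\beta}$. The estimator $\hat H\mathbf 1(\Omega_N)$ has mean absolute error $O(N^{-\beta+2\eta})$. Let $\eta\downarrow0$ and $\beta\uparrow\min(\gamma,1/2)$.

### Lower bound

Compare $P_{1,\vartheta}$ in every stratum for two values of $\vartheta$ near $(1-\epsilon)/2$, at distance of order $N^{-1/2}$. Le Cam's two-point bound gives $\mathcal R_N\ge C^{-1}N^{-1/2}$ for every procedure. We may therefore assume $\gamma<1/2$. The only property of the procedure used below is
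$$\sum_s\mathbb Ee^{un_1(s)}\le N^{1+\psi(u)+o(1)}\qquad(u\ge0). \tag{S4.2}$$

*Step 1: preliminary bounds.* Let $\bar n=\lceil\{\psi(1)+2\}\log N\rceil$, so that $\mathbb P\{\max_sn_1(s)>\bar n\}\to0$. Let $q_n=\sum_s\mathbb P\{n_1(s)=n\}$. Sums over $n$ run over $1\le n\le\bar n$ with $q_n>0$. Uniformly on $\mathbb C$,
$$\sum_nq_nW^{2n}\le N^{2\Phi(w)+o(1)}. \tag{S4.3}$$
For bounded $w$ this follows from (S4.2), monotonicity in $u$, and continuity of $\psi$. For large $w$ it follows from $n\le\bar n$ and the superlinear growth of $\Phi$.

Put $\epsilon'=\epsilon+(1-\epsilon)/(4\bar n^2)$, and let $U$ be the uniform law on $[\epsilon',1]$. Markov's inequality states that $\max_I|p'|\le2\bar n^2\max_I|p|/|I|$ for a polynomial $p$ of degree at most $\bar n$ on an interval $I$. It implies
$$\max_{[\epsilon,1]}|p|\le2\max_{[\epsilon',1]}|p|\le16\bar n^2\int|p|\,dU. \tag{S4.4}$$

*Step 2: a convex program.* Let $U_{n,r}=\int b_{n,r}\,dU$. For a real array $h=\{h_n(r):1\le r\le n\}$, define
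$$g_h=\sum_{n,r}h_n(r)b_{n,r},\qquad\|h\|^2=\sum_{n,r}q_n^{-1}h_n(r)^2U_{n,r},$$
and let
$$d=\min_h\Bigl\{\max_{[\epsilon',1]}|1-g_h|+\|h\|\Bigr\}.$$
For each $y\in[\epsilon,1)$, the Cauchy–Schwarz inequality gives
$$\Bigl|\sum_rh_n(r)b_{n,r}(z)\Bigr|^2\le\Bigl\{\sum_rh_n(r)^2b_{n,r}(y)\Bigr\}\Bigl\{\frac{|z|^2}y+\frac{|1-z|^2}{1-y}\Bigr\}^n.$$
Bound the first factor by (S4.4), minimize the second over $y$, and apply Cauchy–Schwarz over $n$. With (S4.3), this gives
$$|g_h|\le4\bar n\|h\|\Bigl(\sum_nq_nW^{2n}\Bigr)^{1/2}\le\|h\|\,N^{\Phi(w)+o(1)}.$$

Let $h$ attain the minimum, and put $d'=\max(d,N^{-1/2})$. By the last display and (S4.4), the polynomial $f=(1-g_h)/(2d')$ is feasible with $\sigma=\{1+o(1)\}\log N$. Since $f(0)=1/(2d')$, we obtain $d'\ge N^{-\gamma-o(1)}$. Because $\gamma<1/2$, it follows that
$$d\ge N^{-\gamma-o(1)}. \tag{S4.5}$$

*Step 3: duality.* Give pairs consisting of a continuous function on $[\epsilon',1]$ and an array the sum of their norms. Then $d$ is the distance from $(1,0)$ to the subspace $\{(g_h,h)\}$. By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $[\epsilon',1]$ with total variation $\|\lambda\|\le1$ and total mass $d$, such that $|\int g_h\,d\lambda|\le\|h\|$ for all $h$. With $\lambda_{n,r}=\int b_{n,r}\,d\lambda$, the last property is
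$$\sum_nq_n\sum_{r=1}^n\lambda_{n,r}^2/U_{n,r}\le1. \tag{S4.6}$$

*Step 4: two priors.* Let $\Pi=\{|\lambda|+(2-\|\lambda\|)U\}/2$, which is a probability measure. Under hypothesis $\pm$, draw $(y_s,\xi_s)$ independently across strata from the law that equals
$$\Pi/2\pm\lambda/16\ \text{ on }\{\xi=1\},\qquad\Pi/2\mp\lambda/16\ \text{ on }\{\xi=0\}.$$
Each of these measures is at least $U/4$. Give cell $(1,s)$ the law $P_{y_s,\vartheta\xi_s}$, where $\vartheta=1-\epsilon/\epsilon'\asymp(\log N)^{-2}$. This law is in $\mathcal P_\epsilon$.

In a cell of size $n$, let $R$ be the number of subjects not censored at $\tau_U/4$. The cell data can be generated from $\{R,\xi\mathbf 1(R\ge1)\}$ by a kernel common to both hypotheses. The probability of $R=0$ is the same under both. For $r\ge1$ and either value of $\xi$, the two probabilities differ by $|\lambda_{n,r}|/8$ and are at least $U_{n,r}/4$. The chi-square divergence of the cell, and hence its Kullback–Leibler divergence, is thus at most $\frac18\sum_{r\ge1}\lambda_{n,r}^2/U_{n,r}$.

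The strata and assignments have the same law under both hypotheses. Discard the outcomes in any arm-1 cell larger than $\bar n$. By (S4.6), the remaining data have divergence at most $1/8$. Pinsker's inequality bounds the total variation distance between the full data laws by $1/4+o(1)$.

Up to a fixed constant, $\theta_1(\tau_U)=-\tau_U\vartheta\bar\xi/2$, where $\bar\xi=J^{-1}\sum_s\xi_s$. The two means of $\bar\xi$ differ by $d/8$. Its standard deviation is at most $J^{-1/2}=o(d)$ by (S4.5). The two-point testing bound now gives
$$\mathcal R_N\ge C^{-1}\vartheta d\ge N^{-\gamma-o(1)}.\qquad∎$$

## S5 Proof of Theorem 4

### Part 1

Let $\Gamma$ be the Green function of $\mathbb C\setminus[\epsilon,1]$ with pole at infinity, extended by zero to $[\epsilon,1]$. For a feasible pair, put $V=\sigma^{-1}\log|f|$. The maximum principle gives, for every $R>0$,
$$V\le M_R\,\Gamma/R\ \text{ on }\{\Gamma\le R\},\qquad M_R=\max_{\Gamma=R}\Phi(w). \tag{S5.1}$$

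Suppose that $\Phi_2(u)>\Phi_1(u)$ for all $u>0$ and that $\liminf_{u\to\infty}\Phi_2(u)/\Phi_1(u)>1$. By (S5.1), there is $u_0>0$ such that $V\le1/4$ on $\{w\le u_0\}$ for every pair feasible for $\Phi_1$. Choose $\eta\in(0,1]$ with $\Phi_2\ge(1+\eta)\Phi_1$ on $[u_0,\infty)$. Then $(1+\eta)V\le\Phi_2(w)$ everywhere, so $\{f,\sigma/(1+\eta)\}$ is feasible for $\Phi_2$. Hence $\gamma_2\ge(1+\eta)\gamma_1>\gamma_1$.

This comparison applies to PB and SR, since $e^{\pi u}-1<\pi(e^u-1)$ for $u>0$. It also applies to two values of $c$ for one procedure. Finally, $\psi_{\rm HY}$ at $c$ equals $\psi_{\rm SR}$ at $(K+1)c$. This proves the ordering and strict monotonicity.

For $\kappa\ge1$, replacing $c$ by $\kappa c$ multiplies $\Phi$ by at most $\kappa$. Thus $\gamma(c)\le\gamma(\kappa c)\le\kappa\gamma(c)$, which gives continuity. As $c\downarrow0$, we have $M_R\to1/2$ for each $R$, so (S5.1) gives $\gamma(c)\to0$.

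For the other limit, fix any $\sigma>0$ and take $f=(1-z)/(1-\epsilon)$. Then $\log|f|\le\sigma/2$ near $[\epsilon,1]$, and $\log|f|\le w+C$ everywhere. Since $\Phi(u)\ge1/2+\pi cu$, this pair is feasible for large $c$. Hence $\gamma(c)\to\infty$.

### Part 2

Every procedure has $n_1(s)\le n(s)$, so it satisfies (S4.2) with $\psi_{\rm HY}$. This gives the lower bound.

In every stratum, some arm receives at least $\pi n(s)$ subjects. For a stratified procedure, symmetry of the arms therefore gives
$$\mathbb P\{n_a(s)\ge x\}\ge\pi\,\mathbb P\{\pi n(s)\ge x\}.$$
The variable $\pi n(s)$ has limit function $\psi_{\rm PB}$, so (S3.2) holds with $\psi_{\rm PB}$. The upper bound in Section S4 used Assumption 3 only through (S3.2), and it applies.

### Part 3

*Step 1: the estimator.* Let $l_*=\lfloor\pi m-m^{2/3}\rfloor$, $\mathcal S_*=\{s:n_a(s)\ge l_*\}$ and $J_*=|\mathcal S_*|$. For all three procedures, binomial tail bounds give $\mathbb E(J-J_*)=O(J/m^2)$. Let $\hat F_*$ be the average over $\mathcal S_*$ of the Kaplan–Meier estimators computed from the first $l_*$ subjects of each cell.

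Choose $\beta$ with
$$\tfrac12<\beta<\min\Bigl\{\gamma,\ \tfrac12+\tfrac{\pi c}2\log\tfrac1{1-\epsilon}\Bigr\},$$
and take $f_N$ as in (S4.1). The function $\Phi$ is superlinear and satisfies $\Phi(u)\ge1/2+\pi cu$. Hence (S3.1) gives $|1-z|^{l_*}\le\frac12N^{\Phi(w)-\beta}$ for large $N$.

Apply Lemma 3 to $g=(1-z)^{l_*}-f_N$, with $2\eta<\beta-1/2$. Set $\tilde F_a=\hat F_*+\hat H$ on $\Omega_N\cap\{J_*\ge J/4\}$, and $\tilde F_a=0$ elsewhere. By the argument for (S3.4), the exceptional event has probability $O(N^{-2})$. Outside it,
$$\tilde F_a(t)-F_a(t)=\hat F_*(t)-\int\{1-(1-y)^{l_*}\}\,d\bar\nu_t(y)+o(N^{-1/2}), \tag{S5.2}$$
where the remainder is bounded in mean absolute value, uniformly in $t$.

*Step 2: linearization in one cell.* Consider a sample of size $n$ with survival function $S$, cumulative hazard $\Lambda$, at-risk probability $y(u)$ and at-risk count $Y(u)$. Let $M_i$ be the counting-process martingales and $M=\sum_iM_i$. The Kaplan–Meier identity (Gill, 1980, Section 3.2) states that, on $\{Y(t)>0\}$,
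$$\hat F(t)-F(t)=S(t)\int_{(0,t]}\frac{\hat S(u-)}{S(u)}\,\frac{\mathbf 1\{Y(u)>0\}}{Y(u)}\,dM(u).$$
The complementary event has probability at most $(1-\epsilon)^n$, and both sides are bounded on it. We have $S,y\ge\epsilon$ and $\Lambda\le1/\epsilon$ before $\tau_U$. The martingale isometry therefore gives $\mathbb E\{\hat F(t)-F(t)\}^2\le C/n$.

On $\{Y(u)\ge n\epsilon/2\}$, whose complement is exponentially unlikely,
$$\Bigl|\frac{\hat S(u-)}{Y(u)}-\frac{S(u-)}{ny(u)}\Bigr|\le\frac Cn\bigl\{|\hat S(u-)-S(u-)|+|Y(u)/n-y(u)|\bigr\}.$$
A second use of the isometry gives
$$\mathbb E\Bigl\{\hat F(t)-F(t)-\frac1n\sum_i\ell_i(t)\Bigr\}^2\le\frac C{n^2},\qquad\ell_i(t)=S(t)\int_{(0,t]}\frac{S(u-)}{S(u)}\frac{dM_i(u)}{y(u)}.$$
The $\ell_i(t)$ are centered and uniformly bounded. The RMST influence function is $\phi_{ia}^s(\tau)=-\int_0^\tau\ell_i(t)\,dt$, computed under $P_{as}$.

*Step 3: combining the cells.* The leading difference in (S5.2) is the sum of three terms.

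1. The first is the error from averaging the cell expectations over $\mathcal S_*$ instead of all strata. Since $\mathcal S_*$ is uniform given $J_*$, its mean square is at most $C\,\mathbb E(J-J_*)/J^2=o(1/N)$.
2. The second is the average of the centered remainders from Step 2. These are conditionally independent, so its mean square is at most $C/(Jl_*^2)=o(1/N)$.
3. The third is $(J_*l_*)^{-1}\sum\ell_i(t)$, summed over the subjects used.

We have $J_*l_*\le\pi N$, $\mathbb E(J_*l_*)=\pi N\{1-o(1)\}$ and $\mathbb E\sum_iA_{ia}=\pi N$. The third term therefore differs from $(\pi N)^{-1}\sum_iA_{ia}\ell_i(t)$ by a term of mean square $o(1/N)$.

All these bounds are uniform in $t$. Integrating over $t$, with $\tilde\mu_a(\tau)=\int_0^\tau\{1-\tilde F_a(t)\}\,dt$, gives (4.1) and $\mathcal R_N=O(N^{-1/2})$. The matching lower bound was given in Section S4. ∎
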